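# Generalized Krasnoselskii–Mann Iterations for Zeros of the Sum of Two Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Keywords:** Krasnoselskii–Mann iteration, Hilbert space, nonexpansive mapping, operator splitting, maximal monotone operators.

**Abstract.** We study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)R_nx_n$ with $\alpha_n\in[0,\frac12]$, where $R_n$ alternates between the reflected resolvents of $\partial f$ and $\partial g$. Here $f,g$ are proper lower semicontinuous convex functions on a real Hilbert space. We assume only that $\partial f+\partial g$ has a zero, so the two mappings need not have a common fixed point. Among nonincreasing weights with $n\alpha_n$ eventually monotone, the proximal points converge weakly to a zero, for all such $f,g$ and all starting points, if and only if $\sum\alpha_n=\infty$ and $\alpha_n=O(1/n)$. For $\alpha_n=c/(n+2c)$ with $c>0$, the subgradients converge in norm, up to an alternating sign, to the dual solution of least norm. If $c>1$, the last-iterate residuals are $O(1/n)$, although no anchor, momentum or ergodic average is used. For general maximal monotone operators, every nonincreasing weight sequence fails on some problem in the plane.

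## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions on $H$. A mapping $T$ is nonexpansive when it is $1$-Lipschitz, and $F(T)$ denotes its fixed point set. A maximal monotone operator $A$ has the resolvent $J_A=(I+A)^{-1}$ and the reflection $R_A=2J_A-I$. Both are nonexpansive, with fixed point set $A^{-1}(0)$. We refer to [4] for standard facts.

The Krasnoselskii–Mann iteration [13, 17] is $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$. Kanzow and Shehu [11] studied a version with residual terms, and Moradi and Mohitazar [18] passed to two mappings:
$$x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n+\lambda_nr_n, \tag{1}$$
where the four weights are nonnegative with sum $1$. They proposed applying (1) to the problem solved by the Douglas–Rachford method, namely finding a zero of $A+B$. The result they state is the following.

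**Theorem 1.1.** [18, Theorem 4.1] Take $T_1=J_A$ and $T_2=J_B$ in (1), where $A^{-1}(0)\cap B^{-1}(0)\neq\emptyset$. If $\{r_n\}$ is bounded, $\sum\lambda_n<\infty$ and $\sum\alpha_n\beta_n=\sum\alpha_n\gamma_n=\infty$, then $\{x_n\}$ converges weakly to a common zero of $A$ and $B$.

We do not use this statement. For $A=\partial f$ and $B=\partial g$, its hypothesis asks that $f$ and $g$ share a minimizer, which a typical splitting problem does not satisfy. The original question therefore remains. Can (1) find a zero of $A+B$ when $T_1$ and $T_2$ have no common fixed point, and with which weights?

We study (1) with $T_1=R_A$, $T_2=R_B$ and alternating weights:
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)R_nx_n,\qquad p_n=J_nx_n,\qquad w_n=x_n-p_n. \tag{2}$$
Here $x_1\in H$ and $\alpha_n\in[0,\frac12]$, and $(J_n,R_n)$ is $(J_A,R_A)$ for odd $n$ and $(J_B,R_B)$ for even $n$. For nonincreasing weights, the divergence condition of [18] becomes $\sum\alpha_n=\infty$.

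For $A=\partial f$ and $B=\partial g$ we show that this condition is necessary but not sufficient. Among nonincreasing weights with $n\alpha_n$ eventually monotone, the missing condition is exactly $\alpha_n=O(1/n)$. The weights $c/(n+2c)$ with $c>1$ also give last-iterate residuals $O(1/n)$. For arbitrary maximal monotone $A$ and $B$, no nonincreasing weights work.

The choice $\alpha_n\equiv0$ in (2) is the Peaceman–Rachford method [15], which need not converge. The choice $\alpha_n\equiv\frac12$ composes the two resolvents and solves only a regularized problem [5]. In general, a step of (2) is the reflection of a multiple of a Moreau envelope with parameter $\alpha_n$, so (2) is a diagonal smoothing method. Convergence theorems for related multiscale schemes usually need a summability condition linking the parameters to the geometry of the problem [3]. Our conditions involve only the weights.

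The Douglas–Rachford method converges weakly [15, 22], but the exponent in its last-iterate rate $n^{-1/2}$ cannot be improved, even for subdifferentials [7]. Ryu [21] showed that it is essentially the only stationary method that stores one vector, evaluates each resolvent once and always converges. The rate $1/n$ has been obtained by adding an anchor [14] or momentum [6, 12].

Acceleration by relaxation alone goes back to linear systems [10]. It has been proved for projections onto subspaces and, locally, onto manifolds [8, 9]. For a single convex function, step schedules give partial acceleration [1, 23], while predetermined nonnegative steps cannot give the last iterate of gradient descent Nesterov's rate [16]. We know of no earlier result that gives the last-iterate rate $1/n$ for a general sum $f+g$ by relaxation alone.

Our proof replaces Fejér monotonicity, which is unavailable here, by an energy involving a weighted mean of the orbit. The use of such means is in the spirit of Nesterov's excessive gap technique [19], although here they occur only in the analysis. The uniqueness of the weak limit follows Opial's pattern [20].

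Put $\rho_n=1-2\alpha_n$, $\omega_n=1+\rho_n$ and $\rho_0=0$. Then (2) reads
$$x_n=p_n+w_n,\qquad x_{n+1}=p_n-\rho_nw_n. \tag{3}$$
For all $a,w\in H$,
$$\|a-\rho_nw\|^2=\|a+w\|^2-2\omega_n\langle w,a\rangle-2\alpha_n\omega_n\|w\|^2. \tag{4}$$

Unless stated otherwise, $A=\partial f$ and $B=\partial g$ with $f,g\in\Gamma_0(H)$, and $Z=(A+B)^{-1}(0)\ne\emptyset$. We write $h_n=f$ for odd $n$ and $h_n=g$ for even $n$, so that $w_n\in\partial h_n(p_n)$. The letter $C$ and the symbol $O(\cdot)$ in the proofs involve constants that depend only on the weights.

We need three lemmas.

**Lemma 1.2.** The set $Z$ is the set of minimizers of $f+g$. Let $\mu$ be the minimum value and let $V=\{v: f^*(v)+g^*(-v)\le-\mu\}$. Then $V=\partial f(z)\cap(-\partial g(z))$ for every $z\in Z$.

**Proof.** The number $f(z)+g(z)+f^*(v)+g^*(-v)$ is a sum of two Fenchel–Young gaps. It is nonnegative, and it vanishes exactly when $v\in\partial f(z)$ and $-v\in\partial g(z)$. By hypothesis it vanishes for some pair. $\square$

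We call the elements of $V$ dual solutions. From now on $v$ is the one of least norm, and $v_n=(-1)^{n+1}v$. Thus $v_n\in\partial h_n(z)$ for every $z\in Z$.

**Lemma 1.3.** [25] Suppose that $0\le\xi_n\le(1-\theta_n)\xi_{n-1}+\varepsilon_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $\xi_n\to0$.

**Lemma 1.4.** Suppose that $\{n\alpha_n\}$ has bounded variation and limit $c$. Define
$$m_0=0,\quad m_{n+1}=\rho_nm_n+1,\quad \sigma_n=\rho_n\rho_{n-1},\quad \kappa_n=\frac{(1-\sigma_n)m_{n-1}}{\omega_n},\quad \kappa=\frac{2c}{1+2c},$$
and $\delta_n=|\alpha_n-\alpha_{n-1}|+|\alpha_{n-1}-\alpha_{n-2}|+n^{-2}$ for $n\ge3$. Then $\sum\delta_n<\infty$, $n/C\le m_n\le n$, and $\{\kappa_n\}$ has bounded variation. Moreover,
$$\kappa_n\to\kappa,\qquad 2\alpha_nm_n\to\kappa,\qquad \kappa_n/m_n=2\alpha_n+O(\delta_n).$$

**Proof.** Products of sequences of bounded variation have bounded variation. This applies to $\alpha_n=(n\alpha_n)/n$, so $\sum\delta_n<\infty$.

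Put $t_n=m_n/n$, $b_n=1/(1+2n\alpha_n)$ and $\theta_n=(1+2n\alpha_n)/(n+1)\le1$. Then $t_1=1$ and $t_{n+1}=(1-\theta_n)t_n+\theta_nb_n$. Hence $\inf_kb_k\le t_n\le1$, and
$$|t_{n+1}-t_n|=\theta_n|t_n-b_n|\le|t_n-b_n|-|t_{n+1}-b_{n+1}|+|b_{n+1}-b_n|.$$
So $\{t_n\}$ has bounded variation. Since $\sum\theta_n=\infty$, its limit is $\lim b_n=1/(1+2c)$. The remaining claims follow from $m_n-m_{n-1}=O(1)$ and, for $n\ge2$,
$$1-\sigma_n=2\alpha_n+2\rho_n\alpha_{n-1}=2\alpha_n\omega_n+2\rho_n(\alpha_{n-1}-\alpha_n).\qquad\square$$

Section 2 proves weak convergence, the rate, and the sharpness of the conditions. Section 3 treats convergence in norm, and Section 4 gives applications.

## 2 Weak Convergence

The pair $(p_n,p_{n+1})$ is close to optimal when the following three quantities are small:
$$e_n=p_n-p_{n+1},\qquad w_n+w_{n+1},\qquad \Delta_n=h_n(p_n)+h_{n+1}(p_{n+1})-\mu .$$

**Theorem 2.1.** Let $f,g\in\Gamma_0(H)$ with $Z\neq\emptyset$. Suppose that $\alpha_n\in[0,\frac12]$ and

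(a) $\sum_{n=1}^\infty\alpha_n=\infty$;

(b) $\sum_{n=1}^\infty|(n+1)\alpha_{n+1}-n\alpha_n|<\infty$.

Then the sequence $\{x_n\}$ given by (2) is bounded, the three quantities above tend to zero, and $\{p_n\}$ converges weakly to a point of $Z$.

Suppose in addition that $\lim n\alpha_n>1$ and $\alpha_{n+1}-\alpha_n=O(n^{-2})$. Then for every $z\in Z$, with $D=\|x_1-z\|+\|v\|$,
$$\|e_n\|+\|w_n+w_{n+1}\|\le\frac{CD}{n},\qquad|\Delta_n|\le\frac{CD^2}{n}, \tag{5}$$
where $C$ depends only on the weights.

**Proof.** Fix $z\in Z$. Put $d_n=w_n-v_n$ and $\tilde x_n=x_n-v_n$. By (3),
$$\tilde x_n=p_n+d_n,\qquad \tilde x_{n+1}=p_n-\rho_nd_n+2\alpha_nv_n. \tag{6}$$
Let $M_n=D+\max_{k\le n}\|\tilde x_k-z\|$. Monotonicity gives $\langle d_k,p_k-z\rangle\ge0$. Hence $x_k-z$, $p_k-z$, $w_k$ and $d_k$ have norm at most $M_n$ for $k\le n$. Also $M_1\le2D$, and (4) and (6) give $M_{n+1}\le2M_n$.

*Step 1: an energy inequality.* Define $Y_0=0$, $Y_{n+1}=\rho_nY_n+x_{n+1}$ and $y_n=Y_n/m_n$. Then $y_n$ is a convex combination of $x_1,\dots,x_n$, and
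$$y_n=y_{n-1}+\frac{x_n-y_{n-1}}{m_n}\qquad(n\ge2). \tag{7}$$
Define $G_0=G_1=0$ and
$$G_{n+1}=\sigma_nG_{n-1}+\omega_n\big[h_n(p_n)+h_n^*(v_n)-\langle v_n,p_n\rangle\big]. \tag{8}$$
The bracket equals $h_n(p_n)-h_n(z)-\langle v_n,p_n-z\rangle$, so it lies between $0$ and $\langle d_n,p_n-z\rangle$. Neither $y_n$ nor $G_n$ depends on $z$. Put $a_n=p_n-y_{n-1}$ and
$$U_n(y)=G_n+G_{n-1}+\tfrac12\|\tilde x_n-y\|^2,\qquad E_n(z)=\kappa_nU_n(y_{n-1})+(1-\kappa_n)U_n(z).$$

Let $\theta=(1-\kappa)/2$, and choose $n_0\ge3$ with $1-\kappa_n\ge\theta$ for $n\ge n_0$. We claim that there are numbers $\eta_k\to0$, depending only on the weights, such that
$$E_l(z)+2\sum_{n=k}^{l-1}\alpha_n\|a_n\|^2\le E_k(z)+\eta_kM_l^2\qquad(n_0\le k\le l). \tag{9}$$

The claim is invariant under translations and under adding constants to $f$ and $g$. In proving it we may therefore assume $z=0$ and $f(0)=g(0)=0$.

Set $S_n=G_n-\langle v_n,Y_n\rangle$. Since $\rho_nx_n+x_{n+1}=\omega_np_n$, we have for $n\ge1$
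$$(m_{n+1},Y_{n+1},S_{n+1})=\sigma_n(m_{n-1},Y_{n-1},S_{n-1})+\omega_n\big(1,p_n,h_n(p_n)\big). \tag{10}$$
Write $\pi_k=\rho_1\cdots\rho_k$ and $\pi_0=1$. By (10), the triple $(m_{n-1},Y_{n-1},S_{n-1})$ is a nonnegative combination of the triples $(1,p_k,h_n(p_k))$ with $k<n$ and $k\equiv n \pmod 2$. When $n$ is even there is one further term, $\pi_{n-2}(1,x_1,\langle v_n,x_1\rangle)$.

The affine function $\ell(y)=h_n(p_n)+\langle w_n,y-p_n\rangle$ lies below $h_n$. In particular $\ell(0)\le0$, and so $\ell(x_1)\le\langle w_n,x_1\rangle\le\langle v_n,x_1\rangle+M_n^2$. Evaluating $\ell$ on the combination just described gives
$$m_{n-1}\ell(y_{n-1})\le S_{n-1}+\pi_{n-2}M_n^2.$$
For $n\ge n_0$, multiply this by $1-\sigma_n$ and add the inequality $\omega_n(1-\kappa_n)\ell(0)\le0$. By (10),
$$S_{n+1}-S_{n-1}\le\omega_n\langle w_n,p_n-\kappa_ny_{n-1}\rangle+(\pi_{n-2}-\pi_n)M_n^2. \tag{11}$$

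Now put
$$\Phi_n=S_n+S_{n-1}+\frac{\kappa_n}2\|x_n-y_{n-1}\|^2+\frac{1-\kappa_n}2\|x_n\|^2.$$
Apply (4) with $w=w_n$, once with $a=a_n$ and once with $a=p_n$. Then (11) becomes
$$\begin{aligned}
&S_{n+1}+S_n+\frac{\kappa_n}2\|x_{n+1}-y_{n-1}\|^2+\frac{1-\kappa_n}2\|x_{n+1}\|^2\\
&\qquad\le\Phi_n-\alpha_n\omega_n\|w_n\|^2+(\pi_{n-2}-\pi_n)M_n^2 .
\end{aligned}$$
By (7) and Lemma 1.4, replacing $y_{n-1}$ by $y_n$ changes the left side by
$$\begin{aligned}
&-\frac{\kappa_n}{m_n}\langle a_n-\rho_nw_n,a_n+w_n\rangle+\frac{\kappa_n}{2m_n^2}\|a_n+w_n\|^2\\
&\qquad=-2\alpha_n\|a_n\|^2+2\alpha_n\|w_n\|^2+O(\delta_n)M_n^2 .
\end{aligned}$$
Since $\alpha_n\omega_n=2\alpha_n-2\alpha_n^2$, the terms in $\|w_n\|^2$ cancel up to $O(n^{-2})M_n^2$. Replacing $\kappa_n$ by $\kappa_{n+1}$ on the left, we obtain
$$\Phi_{n+1}\le\Phi_n-2\alpha_n\|a_n\|^2+C\big(\delta_n+|\kappa_{n+1}-\kappa_n|+\pi_{n-2}-\pi_n\big)M_n^2. \tag{12}$$
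The coefficients of $M_n^2$ here are summable.

Finally, $Y_n-Y_{n-1}=x_n-2\alpha_{n-1}m_{n-1}y_{n-1}$. Expanding the squares in $E_n(0)$ therefore gives
$$E_n(0)=\Phi_n+\tfrac12\|v\|^2+(\kappa_n-2\alpha_{n-1}m_{n-1})\langle v_n,y_{n-1}\rangle .$$
The last coefficient tends to zero by Lemma 1.4. Summing (12) proves (9).

*Step 2: boundedness.* Fix $k\ge n_0$ with $\eta_k\le\theta/8$. This index depends only on the weights, so $M_k\le CD$ and, by (8), $E_k(z)\le CD^2$. For $k\le l\le n$, inequality (9) gives
$$\frac\theta2\|\tilde x_l-z\|^2\le CD^2+\frac\theta8M_n^2.$$
Hence $M_n\le CD+M_n/2$, and so
$$\sup_nM_n\le CD. \tag{13}$$
It now follows from (9) that $\{G_n\}$ is bounded and that $\sum\alpha_n\|a_n\|^2<\infty$. It also follows that $\limsup E_n(z)\le\liminf E_n(z)<\infty$. Thus $E_n(z)$ converges for every $z\in Z$.

*Step 3: the residuals.* By (3),
$$e_n=w_{n+1}+\rho_nw_n,\qquad w_n+w_{n+1}=e_n+2\alpha_nw_n. \tag{14}$$
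The subgradient inequalities give
$$\langle v_n,e_n\rangle\le\Delta_n\le\langle w_n,e_n\rangle+\langle w_n+w_{n+1},p_{n+1}-z\rangle .$$
Consequently,
$$|\Delta_n|+|\langle w_n,e_n\rangle|\le CD\big(\|e_n\|+D/n\big). \tag{15}$$
It therefore suffices to estimate $e_n$.

Since $h_{n+1}=h_{n-1}$,
$$\langle w_{n-1},p_{n+1}-p_{n-1}\rangle\le\Delta_n-\Delta_{n-1}\le\langle w_{n+1},p_{n+1}-p_{n-1}\rangle .$$
Add $\rho_{n-1}$ times the first inequality to the second. By (14), $w_{n+1}-\rho_{n-1}w_{n-1}=e_n-e_{n-1}+2\alpha_nw_n$, so
$$2\alpha_{n-1}(\Delta_n-\Delta_{n-1})\le-\langle e_n-e_{n-1}+2\alpha_nw_n,\ e_n+e_{n-1}\rangle .$$
Set
$$Q_n=\|e_n\|^2+2\alpha_n\langle w_n,e_n\rangle+2\alpha_{n-1}\Delta_n.$$
Using $\langle w_n,e_{n-1}\rangle=\|e_{n-1}\|^2-\rho_{n-1}\langle w_{n-1},e_{n-1}\rangle$, we can rewrite the last inequality for $n\ge3$ as
$$Q_n\le\rho_nQ_{n-1}+2(\alpha_n-\alpha_{n-1})\langle w_{n-1},e_{n-1}\rangle+2(\alpha_{n-1}-\rho_n\alpha_{n-2})\Delta_{n-1}.$$
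The last two coefficients are $O(\delta_n)$. Write $Q_n^+=\max\{Q_n,0\}$. By (15),
$$\|e_n\|^2\le2Q_n^++\frac{CD^2}{n^2},\qquad Q_n^+\le\rho_nQ_{n-1}^++C\delta_nD\Big(\sqrt{Q_{n-1}^+}+\frac Dn\Big). \tag{16}$$
Since $Q_n^+\le CD^2$, condition (a) and Lemma 1.3 give $Q_n^+\to0$. Hence $e_n$, $w_n+w_{n+1}$ and $\Delta_n$ tend to zero.

Under the additional hypotheses we have $\delta_n=O(n^{-2})$ and
$$\rho_n\frac{n^2}{(n-1)^2}=1-\frac{2(c-1)}n+o(1/n),\qquad c=\lim n\alpha_n>1 .$$
By (16) and Young's inequality, $q_n=n^2Q_n^+$ then satisfies
$$q_n\le\Big(1-\frac{c-1}n\Big)q_{n-1}+\frac{CD^2}n$$
beyond an index that depends only on the weights. Induction gives $q_n\le CD^2$, and (5) follows from (14)–(16).

*Step 4: weak convergence.* We have $e_n\to0$ and $\Delta_n\to0$. By weak lower semicontinuity of $f$ and $g$, every weak cluster point of $\{p_n\}$ minimizes $f+g$, and so lies in $Z$.

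Let $z,z'$ be two such cluster points. By Step 2,
$$E_n(z)-E_n(z')=\frac{1-\kappa_n}2\big(\|\tilde x_n-z\|^2-\|\tilde x_n-z'\|^2\big)$$
converges. Since $\kappa<1$, the sequence $\langle\tilde x_n,z-z'\rangle$ converges. Moreover, $\tilde x_n+\tilde x_{n+1}=2p_n+2\alpha_nw_n$, so $\langle p_n,z-z'\rangle$ converges too. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$. Hence $z=z'$. $\square$

The residual terms of (1) can be restored.

**Corollary 2.2.** Assume (a) and (b). Let $\{r_n\}$ be bounded, and let $\lambda_n\in[0,1]$ with $\sum\lambda_n<\infty$. If
$$x_{n+1}=(1-\lambda_n)\big(\alpha_nx_n+(1-\alpha_n)R_nx_n\big)+\lambda_nr_n,$$
then $\{J_nx_n\}$ converges weakly to a point of $Z$.

**Proof.** Each $W_n=\alpha_nI+(1-\alpha_n)R_n$ is nonexpansive. Let $\{\hat x_n\}$ be an orbit of (2), which is bounded. Then
$$\|x_{n+1}-\hat x_{n+1}\|\le\|x_n-\hat x_n\|+\lambda_n\|r_n-\hat x_{n+1}\|.$$
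Thus $\{x_n\}$ and $\{W_nx_n\}$ are bounded, and $\varepsilon_k=\sum_{n\ge k}\|x_{n+1}-W_nx_n\|\to0$.

For odd $k$, run (2) from $x_k$ at time $k$. This orbit stays within $\varepsilon_k$ of $\{x_n\}$. The shifted weights satisfy (a) and (b), so its proximal points converge weakly to some $z_k\in Z$. Every weak cluster point of $\{J_nx_n\}$ lies within $\varepsilon_k$ of $z_k$. Hence there is only one cluster point, and it belongs to $Z$. $\square$

Next we show that the weights can be neither too small nor too large, and that subdifferentials cannot be replaced by general monotone operators.

**Theorem 2.3.** Let $\{\alpha_n\}\subset[0,\frac12]$ be nonincreasing, and let $H=\mathbb R^2$.

(i) If $\sum\alpha_n<\infty$ or $\sup n\alpha_n=\infty$, there are $f,g\in\Gamma_0(H)$ with $Z\ne\emptyset$, and a starting point, for which $\{p_n\}$ does not converge to a point of $Z$.

(ii) In every case there are maximal monotone $A,B$ with $(A+B)^{-1}(0)\ne\emptyset$, and a starting point, for which $\{p_n\}$ does not converge to a zero of $A+B$.

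**Proof.** We first dispose of two cases in which one example proves both assertions.

Suppose that $\sum\alpha_n<\infty$. Let $f,g$ be the indicator functions of two lines through $0$ at angle $\pi/4$, and take $x_1\ne0$ on the first line. The steps with $\rho_n=0$ form a finite initial segment of alternating projections, which do not reach $0$. Since $\rho_n\|x_n\|\le\|x_{n+1}\|\le\|x_n\|$, we get $\inf\|x_n\|>0$. If $p_n\to0$, then $x_n+x_{n+1}=2p_n+2\alpha_nw_n\to0$. The projections of $x_n$ onto both lines would then tend to $0$, a contradiction.

Suppose that $\lim\alpha_n>0$. Take $f(x)=\frac12\|x-e\|^2$ and $g(x)=\frac12\|x+e\|^2$ with $e\ne0$. Then $Z=\{0\}$ and $w_n=p_n+(-1)^ne$. By (14), $p_n\to0$ would force $\alpha_n\to0$.

It remains to treat the case $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $b_0=1$, $l_0=0$ and $s_j=(-1)^j$. For $j\ge1$ choose $k_j>l_{j-1}$ with $\alpha_{k_j}<b_{j-1}$. Then choose $l_j\ge2k_j$ so that $I_j=\{k_j,\dots,l_j\}$ satisfies $\sum_{n\in I_j}\alpha_n\ge j4^j$. For (i), where $\sup n\alpha_n=\infty$, require also $l_j\alpha_{l_j}\ge j4^j$. Set $b_j=\alpha_{l_j}/5$. Then
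$$3b_j<\alpha_n\nu<b_{j-1}\qquad\big(n\in I_j,\ \tfrac23\le\nu\le1\big). \tag{17}$$

We construct a maximal monotone $A$ with $0\in\operatorname{int}\operatorname{dom}A$ and $(0,-1)\in A(0)$, together with numbers $\nu_j\in[\frac23,1]$ and $\phi_n\ge0$, such that
$$(-s_j\phi_n,-\nu_j)\in A(s_j,\alpha_n\nu_j)\quad(n\in I_j),\qquad\sum_{n\in I_j}\phi_n\ge\frac j{15}. \tag{18}$$

*Construction for (i).* Let $A=\partial f$, where $f$ is the convex Lipschitz function
$$f(u,q)=-q+\sum_{i\ge1}4^{-i}\big(q-b_i(2+s_iu)\big)^+ .$$
No term of the series is active at the origin. By (17), exactly the terms with $i\ge j$ are active at the points in (18). So we may take
$$\nu_j=1-\sum_{i\ge j}4^{-i},\qquad\phi_n=\sum_{i\ge j}s_is_j4^{-i}b_i\ge\tfrac23\,4^{-j}b_j\quad(n\in I_j).$$
Since $I_j$ has at least $l_j/2$ elements, (18) holds.

*Construction for (ii).* Let $\psi_i(q)=(q-b_i)^+$. Let $\chi_i(q)=1$ for $q>b_i$ and $\chi_i(q)=0$ otherwise. On the strip $|u|\le1$ define
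$$A_i(u,q)=\big(-s_i\psi_i(q),\ (1+s_iu)\chi_i(q)\big).$$
This map is monotone, because $\langle A_i(u,q)-A_i(u',q'),(u-u',q-q')\rangle$ equals
$$\begin{aligned}
&(1+s_iu)\big[\psi_i(q')-\psi_i(q)-\chi_i(q)(q'-q)\big]\\
&\quad+(1+s_iu')\big[\psi_i(q)-\psi_i(q')-\chi_i(q')(q-q')\big]\ge0.
\end{aligned}$$
Let $A$ be a maximal monotone extension of $(0,-1)+\frac12\sum_i4^{-i}A_i$. Take $\nu_j=1-\frac12\sum_{i\ge j}4^{-i}(1+s_is_j)$. For $n\in I_j$ and $q=\alpha_n\nu_j$, take
$$\phi_n=\tfrac12\sum_{i\ge j}s_is_j4^{-i}(q-b_i)\ge\tfrac12\,4^{-j}\Big(q-b_j-\frac q3\Big)\ge\frac{4^{-j}\alpha_n}9 .$$
Again (18) holds.

*Divergence.* Let $K(u,q)=(u,-q)$ and $B=KAK$. In case (i), $B=\partial(f\circ K)$. In both cases $0\in(A+B)(0)$. Suppose that $\{p_n\}$ converges, and let $u_n\to\bar u$ be its first coordinate.

Replace $x_n,p_n,w_n$ by their images under $K$ for even $n$. Then $\{p_n\}$ is still bounded, $u_n$ is unchanged, and for all $n$
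$$w_n\in Ap_n,\qquad x_{n+1}=K(p_n-\rho_nw_n).$$

The operator $A$ has nonempty, uniformly bounded values on a closed ball of some radius $r>0$ about $0$. Monotonicity, tested at $rw_n/\|w_n\|$, shows that $\langle w_n,p_n\rangle\ge0$ whenever $\|w_n\|$ exceeds a fixed number $L$. For such $n$, (4) gives $\|x_{n+1}\|\le\|x_n\|$. For the other $n$, $\|x_{n+1}\|\le\|p_n\|+L$. So $\{x_n\}$ is bounded.

Take $j$ large with $s_j\bar u\le0$. For $n\in I_j$ put
$$p_n'=(s_j,\alpha_n\nu_j),\qquad w'=(0,-\nu_j),\qquad\xi_n=p_n'+w'.$$
Direct computation gives $K(p_n'-\rho_nw')=\xi_n$. By (18) and monotonicity,
$$\langle w_n-w',p_n-p_n'\rangle\ge\phi_n(1-s_ju_n)\ge\phi_n/2 .$$
Hence (4) yields
$$\|x_{n+1}-\xi_n\|^2\le\|x_n-\xi_n\|^2-\phi_n .$$
The points $x_n$ and $\xi_n$ are bounded independently of $j$, and $\|\xi_{n+1}-\xi_n\|\le\alpha_n-\alpha_{n+1}$ within $I_j$. Summation therefore bounds $\sum_{n\in I_j}\phi_n$ independently of $j$. This contradicts (18). $\square$

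A bounded, eventually monotone sequence has bounded variation. Theorems 2.1 and 2.3 therefore give the following characterization.

**Theorem 2.4.** Let $\{\alpha_n\}\subset[0,\frac12]$ be nonincreasing, with $\{n\alpha_n\}$ eventually monotone. The following are equivalent.

(i) For every $H$, all $f,g\in\Gamma_0(H)$ with $Z\neq\emptyset$, and every $x_1$, the sequence $\{p_n\}$ converges weakly to a point of $Z$.

(ii) The same holds for $H=\mathbb R^2$.

(iii) $\sum\alpha_n=\infty$ and $\sup n\alpha_n<\infty$.

The implication from (ii) to (iii) holds for all nonincreasing weights. We do not know whether (iii) implies (i) for nonincreasing weights that violate (b).

**Example 2.5.** Let $H=\mathbb R$ and $\alpha_n=c/(n+2c)$ with $c>0$. These weights satisfy (a) and (b), and they give (5) when $c>1$.

For $f(x)=\frac12(x-1)^2$ and $g(x)=\frac12(x+1)^2$, the reflections are the constants $1$ and $-1$. They have no common fixed point, yet $p_n$ tends to the minimizer $0$ of $f+g$.

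For $f=0$ and $g$ the indicator function of $\{0\}$, we have
$$|e_{2k+1}|=|x_1|\prod_{i=1}^k\frac{i}{i+c}.$$
This has order $k^{-c}$ when $x_1\neq0$, so (5) fails for $c<1$.

## 3 Strong Convergence

When $n\alpha_n$ has a positive limit, the subgradients converge in norm with no error bound or compactness assumption.

**Theorem 3.1.** Let $f,g\in\Gamma_0(H)$ with $Z\ne\emptyset$. Assume (a), (b) and $c=\lim n\alpha_n>0$. Then:

(i) $(-1)^{n+1}w_n$ converges strongly to the dual solution $v$ of least norm;

(ii) $\{p_n\}$ converges strongly if and only if $\liminf d(p_n,Z)=0$.

**Proof.** We keep the notation from the proof of Theorem 2.1, and let $z$ be the weak limit of $\{p_n\}$.

(i) For odd $n$, Theorem 2.1 gives
$$f^*(w_n)+g^*(w_{n+1})=\langle w_n,p_n\rangle+\langle w_{n+1},p_{n+1}\rangle-\mu-\Delta_n\to-\mu .$$
Since $w_n+w_{n+1}\to0$, every weak cluster point of $\{(-1)^{n+1}w_n\}$ belongs to $V$. As $v=P_V0$, it follows that $\liminf\langle v_n,d_n\rangle\ge0$.

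By (4) and (6),
$$\begin{aligned}
\tfrac12\|\tilde x_{n+1}-z\|^2={}&\tfrac12\|\tilde x_n-z\|^2-\omega_n\langle d_n,p_n-z\rangle-\alpha_n\omega_n\|d_n\|^2\\
&+2\alpha_n\langle v_n,\ p_n-z-\rho_nd_n+\alpha_nv_n\rangle .
\end{aligned}$$
The last inner product has nonpositive upper limit. Adding (8), and using $1-\sigma_n\ge2\alpha_n$ and $\omega_n\ge1$, we get
$$U_{n+1}(z)\le U_n(z)-\alpha_n\big(2G_{n-1}+\|d_n\|^2\big)+o(1/n). \tag{19}$$

Put $\Theta_n=U_n(y_{n-1})$, a bounded nonnegative sequence. Since $\tilde x_n-y_{n-1}=a_n+d_n$,
$$\Theta_n\le G_n+G_{n-1}+\|a_n\|^2+\|d_n\|^2 .$$
The series $\sum\alpha_n\|a_n\|^2$ converges by Step 2, and $\sum\alpha_n(G_n-G_{n-1})$ converges by summation by parts. So (19) gives
$$U_k(z)-U_l(z)\ge\sum_{n=k}^{l-1}\alpha_n\Theta_n-o(1)$$
as $k\to\infty$, uniformly for $k\le l\le2k$.

By Step 2, $\kappa\Theta_n+(1-\kappa)U_n(z)$ converges, and here $0<\kappa<1$. Hence, in the same range,
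$$\kappa(\Theta_l-\Theta_k)\ge(1-\kappa)\sum_{n=k}^{l-1}\alpha_n\Theta_n-o(1). \tag{20}$$
Let $\bar\Theta=\limsup\Theta_n$, and let $k\to\infty$ along indices with $\Theta_k\to\bar\Theta$. By (20), $\Theta_l\ge\bar\Theta-o(1)$ for $k\le l\le2k$. Using (20) again with $l=2k$, we obtain
$$0\ge(1-\kappa)\,\bar\Theta\,c\log2 .$$
Thus $\Theta_n\to0$, and in particular $\tilde x_n-y_{n-1}\to0$. By (7), $y_n-y_{n-1}\to0$. Therefore
$$\omega_nd_n-2\alpha_nv_n=\tilde x_n-\tilde x_{n+1}\to0,$$
so $d_n\to0$. This proves (i).

(ii) Necessity is clear. For sufficiency, let $z_k=P_Zp_k$. These points are bounded, so (13) holds for all of them with one bound $M$. For $l\ge k\ge n_0$, inequality (9) gives
$$\frac\theta2\|\tilde x_l-z_k\|^2\le\Theta_k+\tfrac12\big(d(p_k,Z)+\|d_k\|\big)^2+\eta_kM^2 .$$
The right side has lower limit zero. Hence $\{\tilde x_l\}$ is a Cauchy sequence, and $p_l=\tilde x_l-d_l$ converges strongly. $\square$

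The following is the counterpart of the error bound condition in [18, Theorem 3.1].

**Corollary 3.2.** In the setting of Theorem 3.1, let $T=R_BR_A$. Suppose that
$$\varphi\big(d(x,F(T))\big)\le\|x-Tx\|\qquad(x\in H)$$
for a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Then $\{p_n\}$ converges strongly to a point of $Z$.

**Proof.** For odd $n$ we have $R_Ax_n=x_{n+1}-2\alpha_nw_n$ and $x_n-R_Bx_{n+1}=e_n+w_n+w_{n+1}$. So $x_n-Tx_n\to0$, and hence $d(x_n,F(T))\to0$, along odd $n$. Since $J_A(F(T))=Z$ (see [4]), we have $d(p_n,Z)\le d(x_n,F(T))$ for these $n$. Theorem 3.1(ii) applies. $\square$

**Example 3.3.** On $\mathbb R$, let $f(x)=|x|+2x$ and let $g$ be the indicator function of $\{0\}$. Then $Z=\{0\}$ and $V=F(T)=[1,3]$. The Douglas–Rachford iteration is stationary at every point of $[1,3]$. With the weights of Theorem 3.1, iteration (2) gives $x_{2k+1}\to1$ from every starting point.

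## 4 Applications

We first minimize a finite sum, evaluating the resolvents in parallel.

**Theorem 4.1.** Let $f_1,\dots,f_N\in\Gamma_0(H)$, and suppose that $\sum_i\partial f_i$ has a zero. Assume (a) and (b). Write $\bar x_n=\frac1N\sum_ix_{i,n}$, and iterate
$$x_{i,n+1}=\alpha_nx_{i,n}+(1-\alpha_n)\begin{cases}R_{\partial f_i}x_{i,n},&n\text{ odd},\\ 2\bar x_n-x_{i,n},&n\text{ even}.\end{cases}$$
Then $\{\bar x_{2k}\}$ converges weakly to a zero of $\sum_i\partial f_i$.

**Proof.** Apply Theorem 2.1 in $H^N$, with $f(x_1,\dots,x_N)=\sum_if_i(x_i)$ and with $g$ the indicator function of the diagonal. The zeros of $\partial f+\partial g$ are the points $(z,\dots,z)$ with $0\in\sum_i\partial f_i(z)$. For even $n$ we have $p_n=(\bar x_n,\dots,\bar x_n)$. $\square$

For Lipschitz functions, (5) bounds the objective at a single iterate.

**Theorem 4.2.** Let $f,g\in\Gamma_0(H)$ have the same closed convex domain and be $L$-Lipschitz on it, with $L>0$. Suppose that $f+g$ has a minimizer $z$ with $\|x_1-z\|\le r$, where $r>0$. Apply (2) to $\tau f$ and $\tau g$, with $\tau=r/L$, $\alpha_n=c/(n+2c)$ and $c>1$. Then
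$$(f+g)(p_n)-\min(f+g)\le\frac{CLr}{n},$$
where $C$ depends only on $c$.

**Proof.** Extend $f$ from its domain to a convex $L$-Lipschitz function $\hat f$ on $H$. The sum rule gives $0\in\partial\hat f(z)+\partial g(z)$, and $\partial\hat f(z)\subset\partial f(z)$. So the scaled problem has a dual solution of norm at most $\tau L=r$, and $D\le2r$. By (5), applied to the scaled problem,
$$\tau\big((f+g)(p_n)-\min(f+g)\big)\le\Delta_n+\tau L\|e_n\|\le Cr^2/n.\qquad\square$$

Woodworth and Srebro [24] proved a matching lower bound for sums of two convex $L$-Lipschitz functions on a ball of radius $r$. In sufficiently high dimension, every deterministic method using values, subgradients and proximal points of the summands needs $\Omega(Lr/\varepsilon)$ queries in the worst case to reach a small accuracy $\varepsilon$. The order in Theorem 4.2 is therefore optimal among deterministic methods.

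Finally, duality removes the error bound from Corollary 3.2, at the price of a reference point. The mappings in the resulting iteration are the modified reflections of Aragón Artacho and Campoy [2], with their parameter tending to $1$.

**Theorem 4.3.** Under the hypotheses of Theorem 3.1, fix $u\in H$ and let
$$x_{n+1}=(1-\alpha_n)R_nx_n+\alpha_n(2u-x_n).$$
Then $\{J_nx_n\}$ converges strongly to $P_Zu$, the minimizer of $f+g$ nearest to $u$.

**Proof.** After a translation we may assume $u=0$. Put $\hat f=f^*$ and $\hat g=g^*(-\,\cdot)$. By Lemma 1.2, $\partial\hat f+\partial\hat g$ has a zero, and the set of dual solutions of this problem is $Z$.

Moreau's identity gives $R_{\partial\hat f}=-R_A$ and $R_{\partial\hat g}(x)=R_B(-x)$. Hence $\hat x_n=(-1)^{n+1}x_n$ is an orbit of (2) for $\hat f$ and $\hat g$. Its subgradients $\hat w_n$ satisfy $(-1)^{n+1}\hat w_n=J_nx_n$. Theorem 3.1(i) gives $J_nx_n\to P_Z0$. $\square$
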